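# The Price of Bilinear Optimality Constraints for Cones of Positive Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complementary pairs of a proper cone $\mathcal K\subset\mathbb R^D$ form a $D$-dimensional manifold $C(\mathcal K)$. Define the *defect* $\delta$ of $\mathcal K$ as $D$ minus the largest Jacobian rank, on $C(\mathcal K)$, of the bilinear equations valid on $C(\mathcal K)$. For $n\ge2$ the cone $\mathcal P_{2n+1}$ of positive polynomials has defect $2n-3$, while its semidefinite reformulation has defect $0$ and quadratic dimension. We prove that a trade-off of this kind is unavoidable. Suppose that $\mathcal P_{2n+1}$ is a linear image of a linear section of $\mathcal K$, where $\mathcal K$ is semialgebraic or, more generally, definable in an o-minimal structure. If $\delta\le n+1$, then $D\ge(n+1-\delta)(n+2-\delta)/2$. For polynomials of degree $d$ on a finite interval and $\delta\le d+1$, the bound is $D\ge\lfloor(d+2-\delta)^2/4\rfloor$. In that case every such reformulation of dimension $o(d^2)$ has, asymptotically, at least the defect of the original cone. For $\delta=0$ no definability assumption is needed, and the classical sum-of-squares representations attain both bounds. We also treat trigonometric polynomials and multivariate sums of squares.

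## Introduction

This paper concerns the number of variables needed to give bilinear optimality conditions to an optimization problem over positive polynomials. For a proper cone $\mathcal K\subset\mathbb R^D$, complementary slackness defines the $D$-dimensional manifold

$$C(\mathcal K)=\{(x,s): x\in\mathcal K,\ s\in\mathcal K^*,\ s^Tx=0\}.$$

Primal-dual methods for symmetric cones rest on a description of this manifold by bilinear equations, such as $XS+SX=0$. Rudolf, Noyan and Alizadeh [12], and later the same authors with Papp [13], showed that positive polynomials have no such description in general. Whatever the degree, there are four independent bilinear equations on the real line and two on an interval.

Bilinearity can be restored by a *lift*, that is, by writing the cone as a linear image of a section of another cone. The usual lift uses Gram matrices [9] and replaces $2n+1$ variables by $(n+1)(n+2)/2$. Avoiding this growth was a motivation of [12]. Its negative result, however, concerns only the original variables. It leaves open whether some other cone, only slightly larger, could supply all or most of the missing equations.

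We show that no definable cone can. Let $\delta$ be the number of equations still missing at the most favorable point of $C(\mathcal K)$ (Definition 1). Every lift through a definable cone $\mathcal K\subset\mathbb R^D$ satisfies

$$\delta\ \ge\ n+1-\sqrt{2D}\quad\text{(degree $2n$, real line)},\qquad \delta\ \ge\ d+1-2\sqrt D\quad\text{(degree $d$, interval)}.$$

Definable cones include all semialgebraic cones, the power cones and the exponential cone. On an interval the unlifted cone has $\delta=d-1$, so such a lift of subquadratic size recovers only a vanishing fraction of the missing equations. For $\delta=0$ we determine the smallest dimension exactly, among all proper cones. These results concern formulations. They do not limit algorithms that dispense with bilinear equations, such as that of Papp and Yıldız [10].

The closest earlier results are those of Fawzi [5], Averkov [1] and Saunderson [14]. Averkov proved that a semidefinite lift of $\mathcal P_{2n+1}$ needs a block of order $n+1$. Saunderson proved that in a lift through a product of cones, some factor has a chain of $n+1$ nonzero faces. This gives our bound on the real line when $\mathcal K$ is symmetric. Long chains of faces do not force quadratic dimension in general, even when $\delta=0$. For example, the positive semidefinite $r\times r$ arrow matrices form an irreducible homogeneous cone of dimension $2r-1$ with a chain of $r$ nonzero faces.

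Our main tool is a dichotomy that holds at every point of every definable proper cone. On passing to the conjugate face, either the defect drops or there is a bilinear constraint whose rank is at most the lost dimension. The zeros of polynomials then force this rank to be large. The proof uses the identification of bilinear constraints with a Lie algebra, due to Gowda and Tao [8], and the factorization method of [16, 7]. It also rescales the cone near its boundary, an idea going back to Benzécri [2].

Section 1 introduces the defect and lifts. Section 2 proves the dichotomy, a general lower bound and the result for the real line. Sections 3 and 4 treat finite intervals, trigonometric polynomials and several variables. The Appendix constructs lifts of intermediate defect.

## Notation

A cone is proper if it is closed, convex, pointed and has nonempty interior. The zero cone in the zero space is allowed. A face is regarded as a proper cone in its own span, and its dual is taken there. We write $v\le w$ for $w-v\in\mathcal K$.

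The group of linear automorphisms of $\mathcal K$ is $\mathrm{Aut}(\mathcal K)$. The Euclidean norm is $|\cdot|$, and $\mathcal S^m_+$ is the cone of real positive semidefinite matrices of order $m$.

The cone of polynomials of degree at most $2n$ that are nonnegative on $\mathbb R$ is $\mathcal P_{2n+1}$. The cone of polynomials of degree at most $d$ that are nonnegative on $[a,b]$, where $a<b$, is $\mathcal P^{[a,b]}_{d+1}$.

## 1 The Defect of a Cone and Lifts

**Definition 1** *A bilinear optimality constraint for a proper cone $\mathcal K\subset\mathbb R^D$ is a matrix $A$ with $s^TAx=0$ for all $(x,s)\in C(\mathcal K)$. Let $L(\mathcal K)$ be the space of these matrices. The Jacobian of all these equations at $(x,s)$ has rank*

$$r(x,s)=\dim\{(Ax,A^Ts): A\in L(\mathcal K)\}.$$

*The defect of $\mathcal K$ is $\delta(\mathcal K)=D-\max\{r(x,s):(x,s)\in C(\mathcal K)\}$.*

Thus a system of equations with Jacobian rank $D$ at even one point of $C(\mathcal K)$ must contain at least $\delta(\mathcal K)$ equations that are not bilinear optimality constraints. The defect is invariant under linear isomorphisms, and $\delta(\mathcal K^*)=\delta(\mathcal K)$.

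By [8], $L(\mathcal K)$ is the Lie algebra of $\mathrm{Aut}(\mathcal K)$. In other words, $A\in L(\mathcal K)$ if and only if $e^{\tau A}\mathcal K=\mathcal K$ for all real $\tau$.

**Proposition 1** $\delta(\mathcal K)=D-\max\{\dim L(\mathcal K)u: u\in\operatorname{int}\mathcal K\}$.

**Proof:** Let $\rho$ be the maximum on the right. Since $r(u,0)=\dim L(\mathcal K)u$, it suffices to show $r\le\rho$ on $C(\mathcal K)$.

The function $\varphi(u)=\log\int_{\mathcal K^*}e^{-s^Tu}\,ds$ is smooth and convex on $\operatorname{int}\mathcal K$ and tends to infinity at the boundary. The vector $u^*=-\nabla\varphi(u)$ lies in $\mathcal K^*$, and it satisfies $u^Tu^*=D$ and $(gu)^*=g^{-T}u^*$ for $g\in\mathrm{Aut}(\mathcal K)$; see [4, Ch. I]. For $A\in L(\mathcal K)$ it follows that $Au=0$ implies $A^Tu^*=0$. Hence $r(u,\mu u^*)\le\rho$ for every $\mu>0$.

Given $(x,s)\in C(\mathcal K)$, let $u_\mu$ minimize $\frac12|u-(x-s)|^2+\mu\varphi(u)$, and put $s_\mu=\mu u_\mu^*$. Then $u_\mu-s_\mu=x-s$ and $u_\mu^Ts_\mu=\mu D$. These pairs are therefore bounded as $\mu\to0$. Any limit point $(x',s')$ lies in $C(\mathcal K)$ and satisfies $x'-x=s'-s$, so

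$$|x'-x|^2=(x'-x)^T(s'-s)=-s^Tx'-x^Ts'\le0 .$$

Thus $(u_\mu,s_\mu)\to(x,s)$. Rank cannot increase in a limit, so $r(x,s)\le\rho$. ■

In particular, homogeneous cones, and hence symmetric cones, have defect zero. The four constraints of $\mathcal P_{2n+1}$ found in [12] span the Lie algebra of $GL_2$ acting on binary forms. A form with at least three distinct complex roots has a finite stabilizer, so $\delta(\mathcal P_{2n+1})=2n-3$ for $n\ge2$.

**Remark 1** When lifts are allowed, it is not enough to count linearly independent constraints. A second-order cone of dimension $k$ has $k(k-1)/2+1$ of them. Multiplying $\mathcal P_{2n+1}$ by such a cone, with $k$ of order $\sqrt n$, gives more constraints than variables but says nothing new about polynomials. The defect is unchanged by this padding.

### 1.1 Definable Cones

We fix an o-minimal expansion of the real field, and *definable* refers to this structure. The reader may read "semialgebraic" throughout. The greater generality admits power and exponential cones [15]. Duals, faces and automorphism groups of definable cones are definable. We use the following standard facts; see [3], and [11] for the first part of (T4).

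* **(T1)** A definable family of nonempty sets $X_a$ has a definable selection $f(a)\in X_a$ such that $f(a)=f(b)$ whenever $X_a=X_b$.
* **(T2)** A definable map on a ball is continuously differentiable on an open subset of full measure.
* **(T3)** In a definable family of functions on intervals, the functions are piecewise continuous and monotone, with a uniformly bounded number of pieces.
* **(T4)** A definable subgroup of $GL_D(\mathbb R)$ is closed. The only definable subgroups of $\mathbb R_{>0}$ are $\{1\}$ and $\mathbb R_{>0}$.

**Proposition 2** *Every proper cone of defect zero is semialgebraic.*

**Proof:** By Proposition 1, the set $\Omega=\{u:L(\mathcal K)u=\mathbb R^D\}$ is the complement of a proper algebraic subset. The orbits in $\Omega$ of the identity component of $\mathrm{Aut}(\mathcal K)$ are open and connected. They are therefore the connected components of $\Omega$, which are semialgebraic and finite in number. The set $\mathcal K\cap\Omega$ is a union of these orbits, and its closure is $\mathcal K$. ■

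### 1.2 Lifts and Factorizations

**Definition 2** *Let $\mathcal K$ be a proper cone. A convex cone $\mathcal Q$ has a $\mathcal K$-lift if $\mathcal Q=\pi(\mathcal K\cap E)$ for a linear subspace $E$ and a linear map $\pi$. The dimension and defect of the lift are those of $\mathcal K$.*

*The cone $\mathcal K$ factors a family $\mathcal F$ of functions on an interval $J$ if there are vectors $x(t)\in\mathcal K$ and $s(p)\in\mathcal K^*$ with $s(p)^Tx(t)=p(t)$ for all $p\in\mathcal F$ and $t\in J$.*

No regularity is required of the maps $x$ and $s$. The next statement is a standard part of the theory of lifts [7].

**Proposition 3** *Let $\mathcal Q$ be a convex cone, let $c(t)\in\mathcal Q^*$ for $t\in J$, and let $\mathcal F$ consist of the functions $t\mapsto p^Tc(t)$ with $p\in\mathcal Q$. If $\mathcal Q$ or $\mathcal Q^*$ has a $\mathcal K$-lift, then $\mathcal F$ is factored by a face of $\mathcal K$ or by the dual of a face.*

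**Proof:** Let $F$ be the smallest face containing $\mathcal K\cap E$. Then $E$ meets the relative interior of $F$. By conic duality, every linear functional that is nonnegative on $F\cap E$ agrees there with an element of $F^*$.

If $\mathcal Q=\pi(F\cap E)$, apply this to $v\mapsto c(t)^T\pi(v)$ to obtain $x(t)\in F^*$, and let $s(p)\in F\cap E$ be a preimage of $p$. This shows that $F^*$ factors $\mathcal F$. For a lift of $\mathcal Q^*$, exchange the roles of $p$ and $c(t)$. ■

## 2 Main Results

Let $\mathcal K\subset\mathbb R^D$ be a definable proper cone and let $x\in\mathcal K$. Put

$$N=\{s\in\mathcal K^*:s^Tx=0\},\qquad T=N^\perp,$$

and write $\bar v$ for the class of $v$ in $\mathbb R^D/T$. The dual of the face $N$ is the definable proper cone

$$\mathcal K_x=\{\bar v: s^Tv\ge0\ \text{ for all } s\in N\}\subset\mathbb R^D/T .$$

Let $D_x$ be its dimension. The quotient map sends $\mathcal K$ into $\mathcal K_x$ and interior points to interior points.

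An automorphism of $\mathcal K$ fixing $x$ preserves $T$ and induces an automorphism of $\mathcal K_x$. The Lie algebra of this stabilizer is $L_x=\{A\in L(\mathcal K):Ax=0\}$, and each $A\in L_x$ induces $\bar A\in L(\mathcal K_x)$. We first show that the induced action has large orbits.

**Lemma 1** *There is $y\in\operatorname{int}\mathcal K$ such that $\dim\{\bar A\bar y:A\in L_x\}\ge D_x-\delta(\mathcal K)$.*

**Proof:** Write $G=\mathrm{Aut}(\mathcal K)$, $L=L(\mathcal K)$ and $\delta=\delta(\mathcal K)$. We approach $x$ from the interior, represent the directions tangent to orbits by bounded elements of $L$, and pass to the limit. The letter $c$ denotes constants independent of $\varepsilon$.

*Step 1: adapted norms.* Choose $y_0\in\operatorname{int}\mathcal K$ and a closed ball $B$ about $y_0$ such that $y_0/2\le y\le2y_0$ for all $y\in B$. For $0<\varepsilon\le1$ put

$$u_\varepsilon(y)=x+\varepsilon y,\qquad u_\varepsilon=u_\varepsilon(y_0),\qquad \|v\|_\varepsilon=\min\{\lambda\ge0:-\lambda u_\varepsilon\le v\le\lambda u_\varepsilon\}.$$

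We use the same symbol for the associated operator norm. Since $\varepsilon y_0\le u_\varepsilon\le u_1$,

$$|v|\le c\|v\|_\varepsilon,\qquad \varepsilon\|v\|_\varepsilon\le c|v|. \tag{1}$$

For $y\in B$ we have $u_\varepsilon/2\le u_\varepsilon(y)\le2u_\varepsilon$. If $g\in G$ maps one point of $u_\varepsilon(B)$ to another, it follows that $gu_\varepsilon\le4u_\varepsilon$ and $g^{-1}u_\varepsilon\le4u_\varepsilon$. Both maps preserve the order, so

$$\|g\|_\varepsilon\le4,\qquad\|g^{-1}\|_\varepsilon\le4. \tag{2}$$

*Step 2: bounded generators.* By (T1) there are maps $\sigma_\varepsilon(y)\in B$ and $g_\varepsilon(y)\in G$, definable jointly in $\varepsilon$ and $y\in B$, such that

$$g_\varepsilon(y)\,u_\varepsilon(\sigma_\varepsilon(y))=u_\varepsilon(y), \tag{3}$$

and such that, for fixed $\varepsilon$, the point $\sigma_\varepsilon(y)$ depends only on the orbit $Gu_\varepsilon(y)$.

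By John's ellipsoid theorem, choose a matrix $h_\varepsilon$ with $|h_\varepsilon v|\le\|v\|_\varepsilon\le\sqrt D\,|h_\varepsilon v|$ for all $v$. By (2), the entries of $h_\varepsilon g_\varepsilon(y)h_\varepsilon^{-1}$ are uniformly bounded. They belong to a single definable family, with $\varepsilon$ and the matrix $h_\varepsilon$ as parameters. By (T3), they have uniformly bounded variation on all segments in $B$ parallel to a coordinate axis.

Let $\psi_\varepsilon(y)$ be the sum of the absolute values of the first partial derivatives of these entries. Fubini's theorem gives $\int_B\psi_\varepsilon\le c$. Restrict $\varepsilon$ to the sequence $1/j$. By Fatou's lemma, $\liminf\psi_\varepsilon(y)<\infty$ for almost every $y$. Moreover, for each $\varepsilon$ and almost every $y$, the map $g_\varepsilon$ is continuously differentiable near $y$ by (T2), and the space

$$S_\varepsilon=L\,u_\varepsilon(y)$$

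has its generic dimension $D-\delta$ by Proposition 1.

Fix $y\in\operatorname{int}B$ with all these properties. Pass to a subsequence along which $\psi_\varepsilon(y)$ is bounded and $S_\varepsilon$ converges to a subspace $S$ of dimension $D-\delta$.

Let $v\in S$, and choose $v_\varepsilon\in S_\varepsilon$ tending to $v$. There is a smooth curve $y(\tau)$ through $y$, with velocity $v_\varepsilon$ at $\tau=0$, for which $u_\varepsilon(y(\tau))$ stays in one orbit. The map $\sigma_\varepsilon$ is constant on this curve. Put

$$A_\varepsilon=(\partial_{v_\varepsilon}g_\varepsilon)(y)\;g_\varepsilon(y)^{-1}\in L .$$

Differentiating (3) along the curve, and using (2) and the bound on $\psi_\varepsilon(y)$, we obtain

$$A_\varepsilon(x+\varepsilon y)=\varepsilon v_\varepsilon,\qquad\|A_\varepsilon\|_\varepsilon\le c. \tag{4}$$

*Step 3: $A_\varepsilon x\to0$ along a subsequence.* By (1) and (4), the matrices $\varepsilon A_\varepsilon$ are bounded in the Euclidean norm. We may assume that they converge to some $M\in L$.

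For any vector $w$ we have $\|\varepsilon A_\varepsilon w\|_\varepsilon\le c|w|$, which in the limit gives $\pm Mw\le c|w|x$. Since $x\le u_\varepsilon$, the norms $\|Mw\|_\varepsilon$ are bounded. Then (1) and (4) give $\varepsilon A_\varepsilon Mw\to0$. Hence $M^2=0$.

It follows that $y+\tau My=e^{\tau M}y\in\mathcal K$ for all real $\tau$. As $\mathcal K$ contains no line, $My=0$. Therefore

$$A_\varepsilon x=\varepsilon v_\varepsilon-\varepsilon A_\varepsilon y\to0 .$$

*Step 4: the limit.* For $s\in N$ and any $w$,

$$|s^TA_\varepsilon w|\le\|A_\varepsilon w\|_\varepsilon\,s^Tu_\varepsilon=\varepsilon\|A_\varepsilon w\|_\varepsilon\,s^Ty_0\le c|w|\,s^Ty_0 .$$

After passing to a further subsequence, the restrictions of $A_\varepsilon^T$ to $\operatorname{span}N$ therefore converge. The linear map $A\mapsto(Ax,\,A^T|_{\operatorname{span}N})$ on the finite-dimensional space $L$ has closed image. Hence there is $A\in L$ with $Ax=0$ and $A^Ts=\lim A_\varepsilon^Ts$ for all $s\in N$.

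For $s\in N$ the pair $(x,s)$ is complementary, so $s^TA_\varepsilon x=0$. Thus (4) gives $s^TA_\varepsilon y=s^Tv_\varepsilon$, and in the limit $s^TAy=s^Tv$. This says that $\bar A\bar y=\bar v$.

Consequently $\{\bar A\bar y:A\in L_x\}$ contains the image of $S$ in $\mathbb R^D/T$. That image has dimension at least $D-\delta-\dim T=D_x-\delta$. ■

**Theorem 1** *Let $\mathcal K$ be a definable proper cone and let $x\in\mathcal K$. Then $\delta(\mathcal K_x)\le\delta(\mathcal K)$. If equality holds, there is a bilinear optimality constraint $Z\in L(\mathcal K)$ with*

$$Zx=x,\qquad\operatorname{rank}Z\le D-D_x .$$

**Proof:** If $D_x=0$, take $Z=I$. Otherwise let $z=\bar y$ be the interior point of $\mathcal K_x$ given by Lemma 1. The inequality follows from Proposition 1.

Suppose equality holds. Since $I\in L(\mathcal K_x)$, the space $\{\bar Az:A\in L_x\}$ must contain $z$; otherwise $L(\mathcal K_x)z$ would have dimension greater than $D_x-\delta(\mathcal K_x)$. Choose $A\in L_x$ with $\bar Az=z$.

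Let $G'\subset\mathrm{Aut}(\mathcal K_x)$ be the image of the stabilizer of $x$, and let $\Gamma=\mathbb R_{>0}G'$. Both groups are definable, hence closed by (T4). We claim that $G'$ contains a positive scalar matrix other than $I$.

If it does not, multiplication $\mathbb R_{>0}\times G'\to\Gamma$ is a bijective homomorphism of Lie groups, hence an isomorphism. Then $\chi(\lambda g)=\lambda$ is a continuous function on $\Gamma$. The stabilizer of $z$ in $\Gamma$ is compact, because it is closed and preserves the norm with unit ball $(z-\mathcal K_x)\cap(-z+\mathcal K_x)$. But it contains $e^{-\tau}e^{\tau\bar A}$ for all real $\tau$, and $\chi$ is unbounded on these elements. This contradiction proves the claim.

By (T4), $G'$ contains all positive scalar matrices. Its Lie algebra is the image of $L_x$, so some $A_1\in L_x$ has $\bar A_1=I$. The matrix $Z=I-A_1$ belongs to $L(\mathcal K)$, fixes $x$ and has image in $T$. ■

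**Corollary 1** *Every face $F$ of a definable proper cone $\mathcal K$ satisfies $\delta(F)\le\delta(\mathcal K)$.*

**Proof:** If $F\ne\mathcal K$, then $F$ is a face of $F_1=\mathcal K\cap s^\perp$ for some nonzero $s\in\mathcal K^*$. Since $F_1^*\cong(\mathcal K^*)_s$, Theorem 1 gives $\delta(F_1)\le\delta(\mathcal K)$. The result follows by induction on the dimension. ■

This extends the known fact that faces of homogeneous cones are homogeneous (see [6]).

We can now prove the general lower bound. Let $U_0,U_1$ be spaces of real analytic functions on $(-\eta,\eta)$, of finite dimensions $m_0,m_1\ge0$. Consider the family

$$\mathcal F(U_0,U_1)=\{f(t)^2:f\in U_0\}\cup\{t\,f(t)^2:f\in U_1\}$$

on the interval $(0,\eta)$. Let $b(m_0,m_1,\delta)$ be the sum of the $m_0+m_1-\delta$ smallest entries of the list

$$1,2,\dots,m_0,\ \ 1,2,\dots,m_1, \tag{5}$$

with $b=0$ if $\delta\ge m_0+m_1$. This number is nonincreasing in $\delta$.

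**Theorem 2** *If a definable proper cone $\mathcal K\subset\mathbb R^D$ factors $\mathcal F(U_0,U_1)$, then $D\ge b(m_0,m_1,\delta(\mathcal K))$.*

**Proof:** We use induction on $m_0+m_1$, the case $m_0+m_1=0$ being trivial. Let $x(t)$ and $s(p)$ be a factorization.

Let $F$ be the smallest face of $\mathcal K^*$ containing all the vectors $s(p)$. Replace $\mathcal K$ by $F^*$ and each $x(t)$ by its restriction to $\operatorname{span}F$. By Corollary 1, this increases neither the dimension nor the defect. We may therefore assume that some finite sum $s_0=\sum_js(p_j)$ is interior to $\mathcal K^*$. Write $\delta=\delta(\mathcal K)$. We may also assume $\delta<m_0+m_1$.

*A limit point.* Let $\nu$ be the least order of vanishing at $0$ of a nonzero member of the family, and let $i\in\{0,1\}$ be its parity. Put $U=U_i$, $m=m_i$ and $p_f(t)=t^if(t)^2$ for $f\in U$. The functions $f$ for which $p_f$ vanishes to order greater than $\nu$ form a hyperplane $U'\subset U$. By parity, all members of the family coming from $U_{1-i}$ also vanish to order greater than $\nu$.

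Put $\tilde x(t)=t^{-\nu}x(t)$. Since $s_0^T\tilde x(t)=t^{-\nu}\sum_jp_j(t)$ is bounded near $0$, so is $\tilde x(t)$. Choose a sequence $\tau_j\downarrow0$ with $\tilde x(\tau_j)\to\xi\in\mathcal K$. For every $p$ in the family,

$$s(p)^T\xi=\lim_{t\downarrow0}t^{-\nu}p(t). \tag{6}$$

Let $\mathcal F'$ be the family obtained by replacing $U$ with $U'$. By (6), the vectors $s(p)$ with $p\in\mathcal F'$ are orthogonal to $\xi$. Together with the classes of the vectors $x(t)$, they show that $\mathcal K_\xi$ factors $\mathcal F'$. The list (5) for $\mathcal F'$ is the original list with one entry $m$ removed.

*Case 1: $\delta(\mathcal K_\xi)\le\delta-1$.* By induction, $D_\xi$ is at least a sum of $(m_0+m_1-1)-(\delta-1)$ entries of the shorter list. Hence $D\ge D_\xi\ge b(m_0,m_1,\delta)$.

*Case 2: $\delta(\mathcal K_\xi)=\delta$.* Theorem 1 gives $Z\in L(\mathcal K)$ with $Z\xi=\xi$ and $\operatorname{rank}Z\le D-D_\xi$. We show that $\operatorname{rank}Z\ge m$.

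We choose successively $f_1,\dots,f_m\in U\setminus U'$ and points $t_1,\dots,t_m$ of the sequence $(\tau_j)$ such that

1. $f_k(t_l)=0$ for $l<k$;
2. $s(p_{f_k})^TZ\tilde x(t_k)>0$;
3. for $k<m$, the evaluations at $t_1,\dots,t_k$ are linearly independent on $U'$.

Suppose the first $k-1$ choices have been made. By (3.), any element of $U\setminus U'$ can be corrected by an element of $U'$ so as to vanish at $t_1,\dots,t_{k-1}$. This gives $f_k$. By (6),

$$s(p_{f_k})^TZ\xi=s(p_{f_k})^T\xi>0,$$

so (2.) holds with $t_k=\tau_j$ for all large $j$. If $k<m$, there is a nonzero $h\in U'$ vanishing at $t_1,\dots,t_{k-1}$, since $\dim U'=m-1$. By analyticity, $h(\tau_j)\ne0$ for all large $j$. So a large $j$ also gives (3.).

By (1.), the pair $(\tilde x(t_l),s(p_{f_k}))$ is complementary for $l<k$. Since $Z$ is a bilinear optimality constraint, $s(p_{f_k})^TZ\tilde x(t_l)=0$ for $l<k$. The $m\times m$ matrix with entries $s(p_{f_k})^TZ\tilde x(t_l)$ is thus triangular, and its diagonal is positive by (2.). This proves $\operatorname{rank}Z\ge m$.

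It follows that $D\ge m+D_\xi$. By induction, $D_\xi$ is at least a sum of $m_0+m_1-1-\delta$ entries of the shorter list. Adding the entry $m$ gives $D\ge b(m_0,m_1,\delta)$.

By Theorem 1 there are no other cases. ■

**Theorem 3** *Suppose that $\mathcal P_{2n+1}$ or its dual has a lift through a definable proper cone of dimension $D$ and defect $\delta\le n+1$. Then*

$$D\ \ge\ \frac{(n+1-\delta)(n+2-\delta)}2 .$$

*Among all proper cones of defect zero, the smallest dimension of a lift of $\mathcal P_{2n+1}$ is exactly $(n+1)(n+2)/2$.*

**Proof:** Let $U_0$ consist of the polynomials of degree at most $n$, and let $U_1=\{0\}$. Apply Proposition 3 with $c(t)=(1,t,\dots,t^{2n})^T$. By Corollary 1, some definable cone of dimension at most $D$ and defect at most $\delta$ factors $\mathcal F(U_0,U_1)$. Theorem 2 gives $D\ge b(n+1,0,\delta)$, which is the stated bound.

For defect zero, definability is automatic by Proposition 2. The Gram matrix representation [9] is a lift through $\mathcal S_+^{n+1}$ and attains the bound. ■

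**Remark 2** Theorem 3 implies $\delta\ge n+1-\sqrt{2D}$, so a definable lift of dimension $o(n^2)$ has defect at least $(1-o(1))n$. The unlifted cone has defect $2n-3$. On the real line we therefore determine the least defect of a subquadratic definable lift only up to a factor of two. On an interval this gap disappears.

## 3 Polynomials on a Finite Interval

For $d\ge1$ the space $L(\mathcal P^{[a,b]}_{d+1})$ is two-dimensional [13]. It is spanned by the identity and a nonscalar matrix, so this cone has defect $d-1$ by Proposition 1.

**Theorem 4** *Let $d\ge1$. Suppose that $\mathcal P^{[a,b]}_{d+1}$ or its dual has a lift through a definable proper cone of dimension $D$ and defect $\delta\le d+1$. Then*

$$D\ \ge\ \left\lfloor\frac{(d+2-\delta)^2}{4}\right\rfloor .$$

*Among all proper cones of defect zero, the smallest dimension of a lift of $\mathcal P^{[a,b]}_{d+1}$ is exactly $\lfloor(d+2)^2/4\rfloor$.*

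**Proof:** We may take $[a,b]=[0,1]$. Let $U_0$ and $U_1$ consist of the polynomials of degree at most $\lfloor d/2\rfloor$ and $\lfloor(d-1)/2\rfloor$, respectively. The cone contains $\mathcal F(U_0,U_1)$, and $m_0+m_1=d+1$. In increasing order the list (5) reads $1,1,2,2,\dots$, and its first $e$ entries add up to $\lfloor(e+1)^2/4\rfloor$. The bound follows from Proposition 3, Corollary 1 and Theorem 2, with $e=d+1-\delta$.

For the last assertion we use Proposition 2 and the Markov–Lukács representation (see [9]). For $d=2n$, the cone consists of the polynomials $\sigma_0+t(1-t)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2n$ and $2n-2$. For $d=2n+1$, it consists of the polynomials $t\sigma_0+(1-t)\sigma_1$, with both degrees at most $2n$. These are lifts through $\mathcal S_+^{n+1}\times\mathcal S_+^{n}$ and $\mathcal S_+^{n+1}\times\mathcal S_+^{n+1}$. Each has defect zero and dimension $\lfloor(d+2)^2/4\rfloor$. ■

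**Corollary 2** *Every definable lift of $\mathcal P^{[a,b]}_{d+1}$ satisfies $\delta\ge d+1-2\sqrt D$. In particular, definable lifts of dimension $o(d^2)$ have defect at least $(1-o(1))d$, and the unlifted cone attains this asymptotically.*

**Proof:** If $e=d+1-\delta$ is positive, Theorem 4 gives $D\ge\lfloor(e+1)^2/4\rfloor\ge e^2/4$. Otherwise the inequality is trivial. ■

## 4 Trigonometric and Multivariate Polynomials

The substitution $t=\tan(\theta/2)$, followed by multiplication by $(1+t^2)^n$, is a linear isomorphism from the cone of nonnegative trigonometric polynomials of degree at most $n$ onto $\mathcal P_{2n+1}$. Theorem 3 therefore holds for that cone without change.

In $k$ variables, let $\Sigma_d$ be the cone of sums of squares of polynomials of degree at most $d$.

**Theorem 5** *Let $m_i=\binom{k+d_i}{k}$ for $i=0,1$, and let $g$ be a polynomial with a real zero at which $\nabla g\ne0$. Consider lifts through definable proper cones of dimension $D$ and defect $\delta$.*

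1. *Every such lift of $\Sigma_{d_0}$ satisfies $D\ge b(m_0,0,\delta)$.*
2. *Every such lift of $\Sigma_{d_0}+g\Sigma_{d_1}$ satisfies $D\ge b(m_0,m_1,\delta)$.*

*In particular, the Gram matrix lifts through $\mathcal S_+^{m_0}$ and $\mathcal S_+^{m_0}\times\mathcal S_+^{m_1}$ have the smallest dimension among all lifts of defect zero.*

**Proof:** Let $e=\max(d_0,d_1,1)+1$ and $\gamma(t)=(t,t^e,t^{e^2},\dots,t^{e^{k-1}})$. Distinct monomials of degree less than $e$ restrict to distinct powers of $t$ on this curve. Hence $W_i=\{f\circ\gamma:\deg f\le d_i\}$ has dimension $m_i$.

For (1.), take $U_0=W_0$ and $U_1=\{0\}$.

For (2.), choose affine coordinates with $g(0)=0$ and $\partial_1g(0)>0$. Then $g(\gamma(t))=t\,h(t)$, where $h$ is positive on some interval $(-\eta,\eta)$. Take $U_0=W_0$ and $U_1=\sqrt h\,W_1$.

In both cases, evaluation at $\gamma(t)$ is nonnegative on the cone for small $t>0$, and the restrictions of its members to $\gamma$ include $\mathcal F(U_0,U_1)$. The bounds follow from Proposition 3, Corollary 1 and Theorem 2. The last assertion follows from Proposition 2. ■

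**Remark 3** Definability enters only through Lemma 1 and Theorem 1. We do not know whether the bounds hold for all proper cones of positive defect.

## Appendix: Lifts of Intermediate Defect

The Gram matrix lift and the unlifted cone are joined by a family of lifts. For $2\le k\le n$, let $\mathcal H_k$ be the cone of positive semidefinite matrices of order $n+1$ whose leading block of order $k+1$ is Hankel. We regard it as a proper cone in its span. Then

$$\dim\mathcal H_k=\frac{(n+1)(n+2)}2-\frac{k(k-1)}2,\qquad\delta(\mathcal H_k)\le2k-3 .$$

To see the second statement, let $R$ be the matrix by which an element of $GL_2$ acts on the monomials of degree $k$ in two variables. Congruences by invertible matrices $\begin{pmatrix}R&0\\ X&Y\end{pmatrix}$ preserve $\mathcal H_k$. Those with $R=I$ act transitively on the positive definite matrices with a given leading block. A generic leading block has a four-dimensional orbit in the $(2k+1)$-dimensional space of Hankel matrices. Proposition 1 now gives the bound.

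The dual of $\mathcal P_{2n+1}$ is the section of $\mathcal H_k$ by the Hankel matrices [9], and this section meets the interior. Hence $\mathcal P_{2n+1}$ is a linear image of $\mathcal H_k^*$, which has the same dimension and defect. For $k=n$ this is the unlifted cone. The exact minimum dimension for intermediate defects remains open.

## References

[1] Averkov, G. 2019. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. 3, 128–151.

[2] Benzécri, J.-P. 1960. Sur les variétés localement affines et localement projectives. Bull. Soc. Math. France 88, 229–332.

[3] van den Dries, L. 1998. Tame Topology and O-minimal Structures. Cambridge University Press.

[4] Faraut, J. and A. Korányi. 1994. Analysis on Symmetric Cones. Oxford University Press.

[5] Fawzi, H. 2019. On representing the positive semidefinite cone using the second-order cone. Math. Programming 175, 109–118.

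[6] Gouveia, J., M. Ito and B. F. Lourenço. 2025. Faces of homogeneous cones and applications to homogeneous chordality. Preprint.

[7] Gouveia, J., P. A. Parrilo and R. R. Thomas. 2013. Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248–264.

[8] Gowda, M. S. and J. Tao. 2014. On the bilinearity rank of a proper cone and Lyapunov-like transformations. Math. Programming 147, 155–170.

[9] Nesterov, Y. 2000. Squared functional systems and optimization problems. In High Performance Optimization, Kluwer, 405–440.

[10] Papp, D. and S. Yıldız. 2019. Sum-of-squares optimization without semidefinite programming. SIAM J. Optim. 29, 822–851.

[11] Pillay, A. 1988. On groups and fields definable in o-minimal structures. J. Pure Appl. Algebra 53, 239–255.

[12] Rudolf, G., N. Noyan and F. Alizadeh. 2005. Optimality constraints for the cone of positive polynomials. RUTCOR Research Report RRR 1-2005.

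[13] Rudolf, G., N. Noyan, D. Papp and F. Alizadeh. 2011. Bilinear optimality constraints for the cone of positive polynomials. Math. Programming 129, 5–31.

[14] Saunderson, J. 2020. Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. 30, 1033–1047.

[15] Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1051–1094.

[16] Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. 43, 441–466.
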